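# Limits to Estimating Network Spillovers under Endogenous Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, de Paula and Wang (2026) give conditions under which denoising a low-rank plus sparse network protects spillover estimates from dense measurement error, even when that error is endogenous. We determine how far this protection extends. The model is a Gaussian spatial autoregressive panel with $n$ units, $T\ge2$ periods, and one covariate with known slope and known mean $\mu\in[0,1]$. The network has $1\le r\le cn/\log n$ factors and $m\le n/4$ strong links, with weights of either sign. Its entries are observed with i.i.d. $\mathcal N(0,\sigma^2)$ errors, where $1/n\le\sigma\le c/\sqrt n$. If the errors are exogenous, the smallest spillover whose sign can be learned is of order $\{(m+r+\mu^2n)T\}^{-1/2}$. If they may depend on the disturbances, it is of order
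$$\{mT+(r+T+\mu^2nT)/(n\sigma)^2\}^{-1/2}.$$
Once $n\sigma\to\infty$, the two orders agree only if the sparse links alone attain the exogenous rate. We also obtain two thresholds with exact constants. One is for jointly Gaussian errors and strong instruments. The other is for spectrally bounded errors, mean-zero covariates and a one-factor network.

**Keywords:** network spillovers, endogenous measurement error, minimax lower bound, transport inequality

## 1. Introduction

The sign of a spillover decides whether an intervention is amplified or offset as it moves through a network. The network used to learn this sign is usually assembled from reports, imputations or reconciled accounts. Errors in such records can touch every entry, and they can be driven by the same shocks as the outcomes.

Lewbel, Qu and Tang (2024) show that network errors can be ignored when their total size grows slowly enough. Cai et al. (2021) and Hayes and Levin (2026) use low-rank structure to handle more pervasive noise, and Hoshino (2026) studies GMM under network uncertainty. Hayes and Levin (2024) and Wang and Jadbabaie (2025) establish limits caused by weak identification, which arise even when the network is known.

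The closest work is Li, de Paula and Wang (2026), henceforth LPW. They observe $W=W_0+E$, estimate the low-rank and sparse parts of $W_0$, and use the result in GMM. Their bound discounts the low-rank recovery error by a factor $r/n$. In their Proposition 1, correlation between $E$ and the disturbances adds a term to the bound for raw GMM, but none to the bound for the denoised estimator.

In the design studied here, the conditions of LPW force $\|W_0\|_F^2\gtrsim n$ (Section 2.2). They therefore leave open the case of a dense network generated by a few factors, which is one of their motivating examples. We show that the protection against endogeneity does not extend to that case, whatever estimator is used. We are not aware of earlier minimax lower bounds for endogenous error in the network. All our results concern a Gaussian panel with one covariate, known slope and no contextual effect.

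Theorem 1 gives the matching upper and lower bounds stated in the abstract. Endogeneity leaves the information in the strong links intact, but divides the information in the low-rank part by a factor of order at least $(n\sigma)^2$. For example, take bounded rank, no strong links, mean-zero covariates and $\sigma=n^{-0.7}$, the order of the noise in LPW's simulations. Under exogenous error, $T\to\infty$ suffices for uniform consistency. Under endogenous error with the same marginal distribution, $T/n^{0.6}\to\infty$ is necessary and sufficient.

Theorem 2 uses LPW's own jointly Gaussian model of endogeneity, with strong instruments and $1/n\ll\sigma\ll1/\sqrt n$. Their endogeneity term for raw GMM, divided by $\sqrt T$, turns out to be a barrier for every procedure, and we find its exact constant. Theorem 3 finds the exact threshold for a one-factor network with mean-zero covariates, when only a vanishing bound on $\|E\|_2$ is known and the panel is long enough. The hard networks in these theorems have signed weights. Proposition 1 gives a lower bound for positive, bounded weights in a model with an intercept.

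The Gaussian constructions are in the tradition of Reiersøl (1950). Moving two distributions to the midpoint of an optimal coupling is a device from adversarial classification (Bhagoji, Cullina and Mittal, 2019; Pydi and Jog, 2020), where Dohmatob (2019) also uses transport inequalities. Russo and Zou (2020) relate bias to mutual information. We apply these ideas to two posterior distributions of the network, so that only the network record is altered. The constant in Theorem 3 relies on an inequality of Fathi (2018).

Section 2 explains the mechanism. Section 3 defines the model and the estimators, Section 4 states the results, and Section 5 concludes. Proofs are in the Appendix.

## 2. Motivation

### 2.1. Why endogenous errors survive denoising

Suppose unit $i$ responds to the average outcome of the other units with sensitivity $a_i$. Then $a_i$ is the $i$th row sum of $W_0$. With independent entrywise errors of size $\sigma$, the observed row sum is $\hat a_i=a_i+e_i$, and $e_i$ has standard deviation about $w=\sigma\sqrt n$.

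Ignore feedback for now, and write the outcome as $y_{it}=ba_i+\varepsilon_{it}$. Let $a_i\sim\mathcal N(0,1)$ be independent of the centered Gaussian vector $(e_i,\varepsilon_{i1},\dots,\varepsilon_{iT})$. Let the disturbances be i.i.d. standard normal, and set
$$\operatorname{Var}(e_i)=w^2,\qquad \operatorname{Cov}(e_i,\varepsilon_{it})=-b .$$
This is a valid covariance structure whenever $|b|\le w/\sqrt T$. Under it, $\hat a_i$ is independent of $y_i$, and $y_i$ has covariance $I+b^2\mathbf 1\mathbf 1^\top$. The data have the same law under $b$ and $-b$, however large $n$ is.

The harmful part of the error changes the loadings and leaves the rank unchanged. A rank restriction therefore cannot remove it.

### 2.2. What the existing bounds cover

Let the entries of the covariate $X_t$ be i.i.d. $\mathcal N(\mu,1)$, and let $\|W_0\|_2$ be bounded. Lemma 2(c) of LPW, which supplies their discount, requires $\|\mathbb E[X_tX_t^\top\mid E]\|_2=O_p(1)$. This forces $\mu^2n=O(1)$. Their Assumption 6 requires
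$$n^{-1}\mathbb E\|W_0X_t\|^2=n^{-1}\big(\|W_0\|_F^2+\mu^2\|W_0\mathbf 1\|^2\big)$$
to stay away from zero.

Together the two conditions give $\|W_0\|_F^2\gtrsim n$. With $r=o(n)$ factors, this means that there are at least of order $n$ sparse links. Our lower bounds do not contradict the results of LPW. They describe what happens when either condition is dropped.

## 3. Methodology

We write $\|\cdot\|$ for the Euclidean norm of a vector. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$ are the spectral, Frobenius, nuclear and entrywise maximum norms, and $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$. The singular values of $A$ are $d_1(A)\ge d_2(A)\ge\cdots$, and $\operatorname{off}(A)$ is $A$ with its diagonal set to zero. Finally, $D_a=\operatorname{diag}(a)$ and $J=(\mathbf 1\mathbf 1^\top-I)/(n-1)$.

### 3.1. Model and risk

We observe $W$ and $(Y_t,X_t)_{t\le T}$, where
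$$Y_t=\lambda_0W_0Y_t+\beta X_t+\varepsilon_t,\qquad W=W_0+E. \tag{1}$$
The network $W_0$ is nonrandom, and both $W_0$ and $E$ have zero diagonal.

A *structure* consists of $\lambda_0$, $W_0$ and a joint law of $(E,X,\varepsilon)$. For a given set of structures, the *sign risk* is
$$\mathcal R(\delta)=\inf_\psi\ \sup_{|\lambda_0|=\delta}\ \mathbb P\{\psi(W,X,Y)\ne\operatorname{sign}\lambda_0\},$$
where the supremum runs over all structures in the set with $|\lambda_0|=\delta$. A coin toss has risk $1/2$.

A lower bound on $\mathcal R$ is also a lower bound for estimation. Every estimator $\hat\lambda$ has worst-case probability at least $\mathcal R(\delta)$ of the event $|\hat\lambda-\lambda_0|\ge\delta$.

### 3.2. The estimator

The following estimator shows that the lower bound of Theorem 1 is attained. It takes $\beta,\mu,r,m,\sigma$ as known. Put $w=\sigma\sqrt n$ and
$$B=(I-\lambda_0W_0)^{-1},\qquad \Pi(\lambda,A)=\beta\lambda A(I-\lambda A)^{-1},\qquad \Pi_0=\Pi(\lambda_0,W_0).$$
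Then $R_t:=Y_t-\beta X_t=\Pi_0X_t+B\varepsilon_t$. Let $\bar R$ be the time average of $R_t$. For $t\le T'=\lfloor T/2\rfloor$, set $X'_t=(X_{2t}-X_{2t-1})/\sqrt2$ and define $R'_t$ in the same way. Let
$$\widehat\Pi=\frac1{T'}\sum_{t\le T'}R'_tX_t'^\top .$$

As in LPW, we denoise in two steps. Let $\widehat S$ be the entrywise soft thresholding of $W$ at $4w$, and let $\widehat L$ be a best rank-$r$ approximation of $W-\widehat S$. We then use just one of three instruments.

| Instrument | Matrix $M$ | Statistic $q$ | Score |
|---|---|---|---|
| Sparse | $\widehat S$ | $\langle\widehat S,\widehat\Pi\rangle$ | $mT$ |
| Low-rank | $\widehat L$ | $\langle\widehat L,\widehat\Pi\rangle$ | $(r+T)/(n\sigma)^2$ |
| Row-sum | $W\mathbf 1\mathbf 1^\top/n$ | $(W\mathbf 1)^\top\bar R/(\mu n)$ | $\mu^2nT/(n\sigma)^2$ |

Choose the instrument with the largest score. If the error is known to be exogenous, use the scores $mT$, $rT$ and $\mu^2nT$ instead. For a small constant $\bar\lambda$, define
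$$\hat\lambda\in\arg\min_{|\lambda|\le\bar\lambda}\big|q-\langle M,\Pi(\lambda,W)\rangle\big|, \tag{2}$$
with $\hat\lambda=0$ if $\bar\lambda\|W\|_2\ge1$.

## 4. Asymptotic theory

**Assumption 1 (Panel).** The entries of $X$ are i.i.d. $\mathcal N(\mu,1)$. The entries of $\varepsilon$ are i.i.d. $\mathcal N(0,1)$ and independent of $X$. The slope $\beta\ne0$ is fixed, $\mu\in[0,1]$, and both are known.

**Assumption 2 (Network).** For a fixed $K\ge4$, $W_0=\operatorname{off}(L)+S$, where:

1. $L$ has rank $r$, its nonzero singular values lie in $[1/K,K]$, and $\|L\|_{\max}\le n^{-1/2}$.
2. $S$ has exactly $m$ nonzero entries. They are off the diagonal, have moduli in $[1/K,K]$, and number at most $K$ in any row or column.
3. $\|W_0\mathbf 1\|\ge\sqrt n/K$.

Treating the nuisance parameters as known strengthens the lower bounds, but it is a restriction on the upper bounds. Part 3 of Assumption 2 makes $W_0X_t$ a strong instrument when $\mu$ is of order one.

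We consider three models for the error.

- **(E1) Gaussian marginals.** Given $X$, the off-diagonal entries of $E$ are i.i.d. $\mathcal N(0,\sigma^2)$. Their dependence on $\varepsilon$ is unrestricted.
- **(E2) Jointly Gaussian.** The pair $(E,\varepsilon)$ is independent of $X$. The rows $(\varepsilon_i,E_{i,-i})\in\mathbb R^T\times\mathbb R^{n-1}$ are i.i.d. centered Gaussian, with $\operatorname{Var}(E_{i,-i})=\sigma^2I$, $\operatorname{Cov}(\varepsilon_i,E_{i,-i})=\sigma\rho$ and $\|\rho\|_2\le\kappa$.
- **(E3) Spectrally bounded.** $\|E\|_2\le w$. Dependence on $(X,\varepsilon)$ is unrestricted.

Model (E2) is Assumption 8 of LPW with $\Sigma_E=I$, and (E3) is the spectral condition in their Assumption 2. Under (E1) and (E2) we keep the notation $w=\sigma\sqrt n$. Define
$$\delta_{nT}=\Big\{mT+\frac{r+T+\mu^2nT}{(n\sigma)^2}\Big\}^{-1/2},\qquad \delta^0_{nT}=\{(m+r+\mu^2n)T\}^{-1/2}.$$

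**Theorem 1 (Low-rank plus sparse networks).** *Suppose Assumptions 1 and 2 and (E1) hold. There are positive constants $c_0,C_0,\bar\lambda$, depending only on $K$ and $\beta$ and satisfying $c_0C_0\le1/2$, with the following property. Let*
$$n^{-1}\le\sigma\le c_0n^{-1/2},\qquad 1\le r\le c_0n/\log n,\qquad 0\le m\le n/4,\qquad T\ge2 .$$
*For each $\alpha\in(0,1/2)$ there are $c,C,n_0>0$, depending only on $(\alpha,K,\beta)$, such that the following hold for $n\ge n_0$.*

**(a) Lower bound.** *$\mathcal R(\delta)\ge1/2-\alpha$ whenever $0<\delta\le\min\{c\,\delta_{nT},\bar\lambda\}$.*

**(b) Upper bound.** *In every structure with $|\lambda_0|\le\bar\lambda$, with probability at least $1-\alpha$,*
$$|\hat\lambda-\lambda_0|\le C\delta_{nT}+C_0w|\lambda_0| .$$
*In particular, $\mathcal R(\delta)\le\alpha$ whenever $2C\delta_{nT}<\delta\le\bar\lambda$.*

**(c) Exogenous error.** *If $E$ is also required to be independent of $(X,\varepsilon)$, parts (a) and (b) hold with $\delta^0_{nT}$ in place of $\delta_{nT}$.*

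The range of $\sigma$ contains the dense regime of Example 2 in LPW. The error has the same marginal law in parts (a) and (c), so the gap between the rates is due to endogeneity alone. When $m\asymp n$, both rates are of order $(nT)^{-1/2}$, in line with LPW's finding that endogeneity adds no term.

The theorem also gives the minimax estimation rate, $\min\{\delta_{nT},1\}$, over the range $|\lambda_0|\le\min\{\bar\lambda,\delta_{nT}/w\}$. We do not claim that the proportional term $w|\lambda_0|$ is optimal outside that range.

**Corollary 1.** *In the setting of Theorem 1, let $\sigma=n^{-s}$ with $1/2<s<1$, and let $n\to\infty$.*

1. *$\delta_{nT}\lesssim\delta^0_{nT}$ if and only if $m\gtrsim r+\mu^2n$.*
2. *If $\mu=1$ and $m=0$, then $\delta_{nT}\asymp n^{1/2-s}/\sqrt T$ for every rank, while $\delta^0_{nT}\asymp(nT)^{-1/2}$.*
3. *If $\mu=m=0$, an estimator that is uniformly consistent over $|\lambda_0|\le\bar\lambda$ exists if and only if $(r+T)/n^{2-2s}\to\infty$. Under exogenous error the condition is $rT\to\infty$.*

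In case 3, $\delta_{nT}=w\sqrt{n/(r+T)}$. The spectral noise level is amplified by the size of the network, and for given $w$ and $T$ the problem is hardest at rank one.

The next result shows that the barrier is already present in LPW's model of endogeneity.

**Theorem 2 (Exact threshold under jointly Gaussian error).** *Suppose Assumption 1 and (E2) hold, with $\mu>0$ and $\kappa\in(0,1)$ fixed. Let $W_0$ range over the networks with $\|W_0\|_2\le2$ and $\|W_0\mathbf 1\|\ge\sqrt n$. Let $n\sigma\to\infty$ and $\sigma\sqrt n\to0$, with $T=T_n\ge1$ arbitrary. Put*
$$\lambda^*=\frac{\kappa\,\sigma\sqrt n}{|\beta|\mu\sqrt T}.$$
*Then, for each fixed $\eta\in(0,1)$,*
$$\mathcal R\big((1-\eta)\lambda^*\big)\to\tfrac12,\qquad \mathcal R\big((1+\eta)\lambda^*\big)\to0. \tag{3}$$
*The first limit holds even if $W_0$ is known to have the one-factor form $D_aJ$. The second is attained by the sign of $\beta(W\mathbf 1)^\top\bar R$.*

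For $\sigma\asymp n^{-s}$, the endogeneity term for raw GMM in Proposition 1 of LPW is $n^{1/2-s}\|\rho\|_2$. For bounded $T$, this is the order of $\lambda^*$. The optimal rule uses the raw row sums of $W$, so denoising does not improve even the constant. The least favorable error is correlated with the disturbances through its row sums, as in LPW's simulations.

With mean-zero covariates, errors in both singular vectors of the network matter.

**Theorem 3 (Exact threshold under spectrally bounded error).** *Suppose Assumption 1 holds with $\mu=0$, and (E3) holds. Let $W_0$ range over the networks with $1\le d_1(W_0)\le2$ and $d_2(W_0)\le n^{-1/2}$. Suppose $w\to0$, $w\sqrt n\to\infty$ and $w\sqrt{n/T}\to0$. Then (3) holds for each fixed $\eta\in(0,1)$ with*
$$\lambda^*=\frac{2w}{\sqrt{1+\beta^2}}\sqrt{\frac nT}.$$
*The second limit is attained by the sign of $\hat u^\top\big(T^{-1}\sum_tR_tY_t^\top-I\big)\hat v$, where $(\hat u,\hat v)$ is a leading singular pair of $W$.*

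The hard networks above have Gaussian or spherical loadings. For bounded rank, their entries exceed LPW's $O(1/n)$ bound by a logarithmic factor. The last result removes this factor, and also the negative weights.

**Proposition 1 (Positive networks).** *Add an unknown intercept $\iota\mathbf 1$ to (1), and suppose Assumption 1 holds with $\mu>0$ fixed. Let $W_0$ range over the matrices $D_aJ$ with $a_i\in[1,3]$ and $n^{-1}\sum_i(a_i-\bar a)^2\ge1/4$. Let (E3) hold with $0<w\le1$, and also require $\|E\|_{\max}\le2/(n-1)$. For each $\alpha\in(0,1/2)$ there are $c,n_0>0$ such that*
$$\mathcal R(\delta)\ge\tfrac12-\alpha\qquad\text{for all } n\ge n_0,\quad T\ge1,\quad 0<\delta\le cw/\sqrt T .$$

These networks have rank one apart from the diagonal, positive weights of order $1/n$, and bounded row and column sums. The variance condition keeps the instrument $W_0X_t$ from becoming collinear with the intercept.

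## 5. Conclusions

In the Gaussian panels studied here, the two parts of a low-rank plus sparse network respond differently to endogenous dense error. Strong links keep their information. The loadings of a dense factor can be shifted in step with the disturbances, and this conceals the sign of the spillover up to the thresholds found above. When $n\sigma\to\infty$ and the strong links alone do not attain the exogenous rate, recovering that rate requires further restrictions on the loadings or on the dependence between errors and disturbances.

## Appendix A. Proofs of main results

### A.1. Notation and standard facts

Write $\xi_t=X_t-\mu\mathbf 1$, and let $\mathcal D=(X,Y)$ denote the panel. All $O_p$ and $o_p$ statements are uniform over the structures under discussion. We use four facts.

**Testing.** Put one prior on structures with $\lambda_0=\delta$ and another on structures with $\lambda_0=-\delta$. Suppose each gives mass at most $p$ to inadmissible structures, and the two resulting laws of the data are at total variation distance $\mathrm{TV}$. Then
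$$\mathcal R(\delta)\ge(1-\mathrm{TV})/2-p. \tag{A.1}$$

**Gaussian divergence.** If $\|G\|_2\le1/2$, then
$$\begin{aligned}2\,\mathrm{KL}\big(\mathcal N(h,(I+G)(I+G)^\top)\,\big\|\,\mathcal N(0,I)\big)&=\|h\|^2+\|G\|_F^2+2\{\operatorname{tr}G-\log\det(I+G)\}\\&=\|h\|^2+\|G\|_F^2+\operatorname{tr}G^2+O(\|G\|_2\|G\|_F^2).\end{aligned} \tag{A.2}$$
In particular, the divergence is at most $C(\|h\|^2+\|G\|_F^2)$.

**Sample cross-covariances.** Take $T$ i.i.d. copies of a centered, jointly Gaussian pair of $n$-vectors whose covariance has bounded spectral norm. Let $N$ be the sample cross-covariance minus its mean. For nonrandom $A$,
$$\mathbb E\langle A,N\rangle^2\le C\|A\|_F^2/T,\qquad \mathbb E\|N\|_2\le C\big(\sqrt{n/T}+n/T\big). \tag{A.3}$$
The first bound is the variance of a Gaussian quadratic form. The second follows from Vershynin (2018, Theorem 4.7.1).

**Transport.** Let $\gamma$ be the standard Gaussian law on $\mathbb R^k$, and let $\mathsf W_2$ be the quadratic Wasserstein distance. If $\pi$ has mean zero and $\pi'$ is any probability law, then
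$$\mathsf W_2^2(\pi,\pi')\le2\,\mathrm{KL}(\pi\|\gamma)+2\,\mathrm{KL}(\pi'\|\gamma) \tag{A.4}$$
(Fathi, 2018). The case $\pi=\gamma$ is due to Talagrand (1996). Optimal couplings can be chosen measurably (Villani, 2009, Corollary 5.22).

We apply (A.4) to posteriors. Suppose $g\sim\gamma$ and $\mathcal D\mid g\sim P_g$, with posterior $\pi(\cdot\mid\mathcal D)$. For any fixed law $P_0$, the mutual information satisfies
$$\mathbb E\,\mathrm{KL}(\pi(\cdot\mid\mathcal D)\|\gamma)\le\mathbb E\,\mathrm{KL}(P_g\|P_0). \tag{A.5}$$

### A.2. Proof of Theorem 1

**Step 1: a prior on networks.** Let $\mathcal A$ contain the first $n_1=\lfloor n/2\rfloor$ units and $\mathcal B$ the next $n_2=\lfloor n/4\rfloor$ units.

Fix $V\in\mathbb R^{n\times r}$ with orthonormal columns supported on $\mathcal A$. Take its first column constant on $\mathcal A$ and all its entries bounded by $\sqrt{2/n_1}$, as in the discrete cosine basis. Let $U\in\mathbb R^{n\times r}$ have i.i.d. $\mathcal N(0,1/n_2)$ entries in the rows of $\mathcal B$ and zeros elsewhere. Let $S$ give each of $m$ units outside $\mathcal A\cup\mathcal B$ one link of weight one, to distinct units of $\mathcal A$. Set $W_0=UV^\top+S$, which has zero diagonal.

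With probability tending to one, the singular values of $U$ lie in $[1/2,3/2]$ and $\|UV^\top\|_{\max}\le C\sqrt{r\log n}/n$. On this event $\|W_0\mathbf 1\|\ge\sqrt{n_1}/2\ge\sqrt n/4$. Hence Assumption 2 holds on this event if $c_0$ is small.

**Step 2: the error.** Let $\lambda_0=\pm\delta$. Units in $\mathcal A$ have zero rows in $W_0$, so the $r\times T$ matrix
$$F=V^\top Y=V^\top(\beta X+\varepsilon)$$
is a function of $\mathcal F=(X,(\varepsilon_i)_{i\in\mathcal A})$. The variable $\mathcal F$ is observed, and its law does not depend on $(\lambda_0,U)$. Moreover,
$$\mathbb E\|F\|_2\le|\beta|\mu\sqrt{nT}+\sqrt{1+\beta^2}\,(\sqrt r+\sqrt T).$$
By Markov's inequality, the event $\mathcal G=\{\|F\|_2\le C_\alpha\sqrt{r+T+\mu^2nT}\}$ has probability at least $1-\alpha/2$ for a suitable $C_\alpha$. Define
$$\rho=-\frac{\lambda_0}{n_2\sigma}F^\top V^\top\,\mathbb I(\mathcal G)\in\mathbb R^{T\times n}.$$
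If $\delta\le c\,\delta_{nT}$, then $\|\rho\|_2\le5cC_\alpha\le1$ for small $c$.

Let $z_1,\dots,z_n$ be i.i.d. $\mathcal N(0,I_n)$, independent of everything else. Writing rows as column vectors, put
$$E_i=\sigma\rho^\top\varepsilon_i+\sigma(I-\rho^\top\rho)^{1/2}z_i\quad(i\in\mathcal B),\qquad E_i=\sigma z_i\quad(i\notin\mathcal B).$$
Then set the diagonal to zero. Since $\rho$ vanishes outside the columns of $\mathcal A$, this deletes only the independent variables $\sigma z_{ii}$. For each fixed $U$, and given $\mathcal F$, the off-diagonal entries of $E$ are i.i.d. $\mathcal N(0,\sigma^2)$. Thus (E1) holds.

**Step 3: the lower bounds.** Condition on $\mathcal F$ and integrate over $U$. The observed rows $(R_i,W_i)$ are independent and Gaussian. For $i\in\mathcal B$,
$$R_i=\lambda_0F^\top U_i+\varepsilon_i,\qquad W_i=VU_i+E_i .$$
Both vectors have mean zero, and the variance of $W_i$ does not involve $\lambda_0$. On $\mathcal G$,
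$$\operatorname{Var}(R_i)=I+\delta^2F^\top F/n_2,\qquad \operatorname{Cov}(R_i,W_i)=\lambda_0F^\top V^\top/n_2+\sigma\rho=0 .$$
So these rows have exactly the same law under the two signs.

The only other rows that depend on $\lambda_0$ are the $m$ rows $R_i=\lambda_0Y_{j(i)}+\varepsilon_i$, where $j(i)\in\mathcal A$. The divergence between their two laws is $2\delta^2\sum_i\|Y_{j(i)}\|^2$, which has mean at most $2(1+2\beta^2)\delta^2mT$. Pinsker's inequality gives
$$\mathrm{TV}\le\alpha/2+c\sqrt{1+2\beta^2}.$$
Part (a) now follows from (A.1).

For the lower bound in (c), fix one admissible $W_0$ from Step 1 and take $E$ independent of the panel. The divergence between the two signs is
$$2\delta^2\sum_t\mathbb E\|W_0Y_t\|^2\le C\delta^2T(m+r+\mu^2n).$$
Pinsker's inequality and (A.1) apply again.

**Step 4: a deterministic bound for the estimator.** Now take any admissible structure. Then $\|W_0\|_2\le2K^2$ and $\|L\|_{\max}\le w$. Work on the event $\|E\|_2\le3w$, whose probability tends to one.

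On this event $\|W-S\|_{\max}\le4w$. Hence $\widehat S$ vanishes outside the support of $S$, $\|\widehat S-S\|_{\max}\le8w$ and $\|\widehat S-S\|_2\le8Kw$. Thus $\|W-\widehat S-L\|_2\le Cw$. With $\Delta=\widehat L-L$ and $c_0$ small,
$$\|\Delta\|_2\le Cw,\qquad d_r(\widehat L)\ge1/(2K). \tag{A.6}$$

Let $k=m,r,1$ for the sparse, low-rank and row-sum instruments, respectively. The selected instrument satisfies
$$\|M\|_*\le Ck,\qquad\langle M,W_0\rangle\ge k/C. \tag{A.7}$$
The first inequality is immediate. We check the second in each case.

- For the sparse instrument, $\langle M,W_0\rangle\ge m(K^{-1}-8w)(K^{-1}-w)$.
- For the row-sum instrument, $\langle M,W_0\rangle=(W\mathbf 1)^\top W_0\mathbf 1/n\ge K^{-2}-Cw$.
- The low-rank instrument is selected only if $m\le2r$, under either set of scores. Then $|\langle\widehat L,S\rangle|\le Km\|\widehat L\|_{\max}\le Cwr$, while $\langle\widehat L,\operatorname{off}(L)\rangle\ge r/K^2-Cwr$.

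The derivative of $\lambda\mapsto\langle M,\Pi(\lambda,W)\rangle$ is $\beta\langle M,W(I-\lambda W)^{-2}\rangle$. It differs from $\beta\langle M,W_0\rangle$ by at most $C(w+\bar\lambda)k$. For small $c_0$ and $\bar\lambda$, its modulus is therefore at least $k/C$ on $[-\bar\lambda,\bar\lambda]$. Also, $\|\Pi(\lambda_0,W)-\Pi_0\|_2\le Cw|\lambda_0|$. Comparing the criterion (2) at $\hat\lambda$ and at $\lambda_0$ gives
$$|\hat\lambda-\lambda_0|\le C_0w|\lambda_0|+C|\zeta|/k,\qquad \zeta=q-\langle M,\Pi_0\rangle. \tag{A.8}$$
Decrease $c_0$ if necessary so that $c_0C_0\le1/2$.

**Step 5: the noise term.** Let $N=\widehat\Pi-\Pi_0$. It satisfies (A.3), because $T'\ge T/3$.

*Sparse instrument.* Let $S^\circ$ be the soft thresholding of $W_0$ at $4w$, which is nonrandom. Let a subscript $S$ denote restriction to the support of $S$. Soft thresholding is 1-Lipschitz, so
$$|\zeta|\le|\langle S^\circ,N\rangle|+\|E_S\|_F\|N_S\|_F=O_p\big((1+\sigma\sqrt m)\sqrt{m/T}\big).$$
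Since $\sigma\sqrt m\le1$, we get $\zeta/m=O_p((mT)^{-1/2})$.

*Row-sum instrument.* Write $\bar R=\mu\Pi_0\mathbf 1+z$, where $z$ is centered Gaussian with covariance at most $CI/T$. Then
$$|\zeta|\le\frac{|(W_0\mathbf 1)^\top z|+3w\sqrt n\,\|z\|}{\mu n}=O_p\Big(\frac{n\sigma}{\mu\sqrt{nT}}\Big),$$
where we used $n\sigma\ge1$.

*Low-rank instrument.* Let $P$ and $Q$ be the projections on the column and row spaces of $L$. We have $(I-P)L=0$, $L(I-Q)=0$ and $\widehat L=\widehat L\widehat L^+\widehat L$, where $\widehat L^+$ is the pseudoinverse. Therefore
$$\Delta=P\Delta+(I-P)\Delta Q+(I-P)\Delta\widehat L^+\Delta(I-Q).$$
By (A.6), the last term has rank at most $r$ and spectral norm at most $Cw^2$. Consequently,
$$|\zeta|\le|\langle L,N\rangle|+Cw(\|PN\|_*+\|NQ\|_*)+Cw^2\sum_{j\le r}d_j(N). \tag{A.9}$$

Put $b=\sqrt{n/(r+T)}$. We claim that
$$\|PN\|_*+\|NQ\|_*=O_p(rb),\qquad \sum_{j\le r}d_j(N)=O_p\big(r(b+b^2)\big). \tag{A.10}$$
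The first bound in (A.3) gives $\|PN\|_F+\|NQ\|_F=O_p(\sqrt{nr/T})$. If $T\ge r$, the claim follows from this bound, the fact that $P$ and $Q$ have rank $r$, and the second bound in (A.3).

If $T<r$, we use that $\widehat\Pi$ has rank at most $T$:
$$\|NQ\|_*\le\sqrt T\big(\|NQ\|_F+\|\Pi_0Q\|_F\big)+\|\Pi_0Q\|_*=O_p(\sqrt{nr}).$$
The same bound holds for $PN$. In addition,
$$\|N\|_*\le\frac1{T'}\sum_t\|R'_t\|\|X'_t\|+\|\Pi_0\|_*=O_p(n).$$
Here $rb\asymp\sqrt{nr}$ and $rb^2\asymp n$, so (A.10) holds in this case too.

By (A.9) and (A.10), $\zeta/r=O_p((rT)^{-1/2}+wb+w^2b^2)$. Note that $wb=n\sigma/\sqrt{r+T}\ge(2rT)^{-1/2}$. If $wb\le1$, then $\zeta/r=O_p(wb)$. If $wb>1$, we use the trivial bound $|\hat\lambda-\lambda_0|\le2\bar\lambda wb$.

In each case the additive error is of the order of the selected score to the power $-1/2$. That score is at least $\delta_{nT}^{-2}/3$, which proves (b).

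Finally, suppose $E$ is independent of the panel, and condition on $E$. For the first two instruments, $\|M\|_F^2\le Ck$, and (A.3) gives $\zeta/k=O_p((kT)^{-1/2})$. For the third, $\zeta=O_p((\mu^2nT)^{-1/2})$. This completes the proof of (c). ∎

**Proof of Corollary 1.** Since $n\sigma\to\infty$ and $r+T\le2rT$, we have $\delta_{nT}^{-2}=mT+o((r+\mu^2n)T)$. This gives part 1. Part 2 follows by substitution. For part 3, note that $w\to0$. By Theorem 1(a) and (b), uniform consistency is then equivalent to $\delta_{nT}\to0$. By Theorem 1(c), under exogenous error it is equivalent to $\delta^0_{nT}\to0$. ∎

### A.3. Proof of Theorem 2

Let $e=E\mathbf 1$. Its entries are i.i.d. $\mathcal N(0,(n-1)\sigma^2)$, so $\|e\|=O_p(w\sqrt n)$.

**Step 1: the upper bound.** Let $|\lambda_0|=(1+\eta)\lambda^*$, which tends to zero. With bars denoting time averages,
$$\bar R=\mu\Pi_0\mathbf 1+\bar\varepsilon+z,\qquad z=(B-I)(\beta\bar\xi+\bar\varepsilon),\qquad\|z\|=O_p(\lambda^*\sqrt{n/T}).$$
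The signal in $(W\mathbf 1)^\top\bar R$ is
$$\mu(W\mathbf 1)^\top\Pi_0\mathbf 1=\lambda_0\beta\mu\{\|W_0\mathbf 1\|^2+o_p(n)\}.$$

Next, $(W_0\mathbf 1)^\top(\bar\varepsilon+z)=O_p(\sqrt{n/T})$. This is $o_p(n\lambda^*)$ because $n\sigma\to\infty$. The Cauchy–Schwarz inequality gives $e^\top z=o_p(n\lambda^*)$.

The remaining term $e^\top\bar\varepsilon$ is a sum of $n$ i.i.d. variables. Each has mean at most $\kappa w/\sqrt T$ in modulus and variance at most $2w^2/T$. Hence
$$|e^\top\bar\varepsilon|\le(1+o_p(1))\,n\kappa w/\sqrt T=(1+o_p(1))\,n|\beta|\mu\lambda^* .$$
Since $\|W_0\mathbf 1\|^2\ge n$, the signal dominates with probability tending to one.

**Step 2: an exact equivalence without feedback.** Let $\lambda_0=\pm\delta$ with $\delta=(1-\eta)\lambda^*$. Draw $a_i$ i.i.d. $\mathcal N(0,\ell^2)$, where $\ell=1+n^{-1/4}$, and set $W_0=D_aJ$. Then $W_0\mathbf 1=a$ and $\|W_0\|_F=\|a\|/\sqrt{n-1}$. The network is admissible on the event $\mathcal G=\{\sqrt n\le\|a\|\le2\sqrt{n-1}\}$, whose probability tends to one.

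In (E2), take
$$\rho=\frac{\chi}{(n-1)\sigma}\mathbf 1_T\mathbf 1_{n-1}^\top,\qquad\chi=-\lambda_0\beta\mu\ell^2 .$$
Then $\|\rho\|_2=(1-\eta+o(1))\kappa\le\kappa$ for large $n$, and $\operatorname{Cov}(e_i,\varepsilon_{it})=\chi$. The model can be written as
$$Y_t-\beta\mu\mathbf 1=(I+G)Z_t,\qquad Z_t=\lambda_0\beta\mu a+\beta\xi_t+\varepsilon_t,\qquad G=\lambda_0BD_aJ .$$

Observing $W$ is equivalent to observing $a+e$ and the deviations $E_{ij}-e_i/(n-1)$ for $j\ne i$. The deviations are independent of $(a,e,X,\varepsilon)$, and their law does not depend on $\lambda_0$.

Given $X$, the rows $(a_i+e_i,\ Z_i-\beta\xi_i)$ are i.i.d. centered Gaussian. Their two components have variances $\ell^2+(n-1)\sigma^2$ and $I+\delta^2\beta^2\mu^2\ell^2\mathbf 1\mathbf 1^\top$. Their cross-covariance is $(\lambda_0\beta\mu\ell^2+\chi)\mathbf 1=0$. So $(W,X,Z)$ has exactly the same law under the two signs.

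**Step 3: feedback is negligible.** On $\mathcal G$ we have $\|G\|_F\le C\delta$ and $\|Ga\|\le C\delta\|D_aJa\|$. Since $a_i$ is independent of $(Ja)_i$,
$$\mathbb E\|D_aJa\|^2=\ell^4\|J\|_F^2\le C .$$

Given $(a,X,E)$, the rows of $Z$ are independent Gaussian vectors with common covariance $\Sigma=I-\rho\rho^\top\succeq(1-\kappa^2)I$. The conditional mean of column $t$ is
$$h_t=\lambda_0\beta\mu a+\beta\xi_t+\frac{\chi\,e}{(n-1)\sigma^2}.$$
Multiply $Z$ and $(I+G)Z$ on the right by $\Sigma^{-1/2}$, and apply (A.2) to each column. The divergence between their conditional laws is at most $C(\sum_t\|Gh_t\|^2+T\|G\|_F^2)$.

The vectors $\xi_t$ and $e$ are independent of $a$, and $\chi^2/\{(n-1)\sigma^2\}=\|\rho\|_2^2/T\le1$. So the expectation of this divergence on $\mathcal G$ is $O(T\delta^2)=O(w^2)=o(1)$. By Pinsker's inequality and Step 2, the laws of the data under the two signs are at total variation distance $o(1)$. The result follows from (A.1). ∎

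### A.4. Proof of Theorem 3

Put $\omega=\sqrt{1+\beta^2}$. The assumptions imply
$$T\to\infty,\qquad\lambda^*\to0,\qquad T^{-1/2}\ll\lambda^*\ll\sqrt{n/T}.$$

**Step 1: moments.** Write $\widehat H=T^{-1}\sum_tR_tY_t^\top-I=H+N$, where $H=\mathbb E\widehat H$. For $\|W_0\|_2\le2$ and $|\lambda_0|\le2\lambda^*$, we have in spectral norm
$$H=\beta^2(B-I)B^\top+BB^\top-I=\lambda_0(\omega^2W_0+W_0^\top)+O(\lambda_0^2). \tag{A.11}$$
For nonrandom unit vectors $u$ and $v$,
$$u^\top Nv=O_p(T^{-1/2}),\qquad\max\{\|Nv\|,\|N^\top u\|\}\le(1+o_p(1))\,\omega\sqrt{n/T}. \tag{A.12}$$

The first bound follows from (A.3). For the second, let $y_t=v^\top Y_t$, which has variance $\omega^2+o(1)$. Write $R_t=fy_t+R_t^\perp$ with $R_t^\perp$ independent of $y_t$. Then $\|f\|=O(1)$ and $\operatorname{Var}(R_t^\perp)\preceq\operatorname{Var}(R_t)\preceq(1+o(1))I$. We have
$$Nv=\frac fT\sum_t(y_t^2-\mathbb Ey_t^2)+\frac1T\sum_ty_tR_t^\perp .$$
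The first term is $O_p(T^{-1/2})$. Given $(y_t)$, the second is centered Gaussian with covariance at most $(1+o_p(1))\omega^2I/T$. This bounds $\|Nv\|$. Exchanging the roles of $R_t$ and $Y_t$ bounds $\|N^\top u\|$.

Since $\|H\|_2=o(\sqrt{n/T})$, the second bound in (A.12) also holds with $\widehat H$ in place of $N$.

**Step 2: the upper bound.** Let $(u,v)$ be the leading singular pair of $W_0$. Write $\hat u=pu+a$ and $\hat v=p'v+b$, with $a\perp u$ and $b\perp v$. Projecting $W\hat v=d_1(W)\hat u$ on $u^\perp$ gives
$$d_1(W)\|a\|\le d_2(W_0)\|b\|+w .$$
The same inequality holds with $a$ and $b$ exchanged. Hence $\max\{\|a\|,\|b\|\}\le(1+o(1))w$.

We have $\hat u^\top W_0\hat v\ge1-2w$, which also forces $pp'>0$. Therefore
$$\hat v^\top W_0\hat u=d_1(W_0)pp'(u^\top v)^2+o(1)\ge-o(1).$$
By (A.11), $\hat u^\top H\hat v/\lambda_0\ge\omega^2-o(1)$. By (A.12) and (A.3),
$$|\hat u^\top N\hat v|\le O_p(T^{-1/2})+(2+o_p(1))\,w\omega\sqrt{n/T}+w^2O_p\big(\sqrt{n/T}+n/T\big)=(1+o_p(1))\,\omega^2\lambda^* .$$
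If $|\lambda_0|=(1+\eta)\lambda^*$, then $\hat u^\top\widehat H\hat v$ has the sign of $\lambda_0$ with probability tending to one.

**Step 3: coupling the posteriors.** Let $\delta=(1-\eta)\lambda^*$ and
$$x=\delta\omega\sqrt{T/n}=2(1-\eta)w .$$
Draw $g=(g_1,g_2)$ from the standard Gaussian law $\gamma$ on $\mathbb R^{2n}$. Put $u=g_1/\|g_1\|$, $v=g_2/\|g_2\|$ and
$$\Psi(g)=\ell\operatorname{off}(uv^\top),\qquad\ell=1+n^{-1/2}.$$
We always have $\|\Psi(g)\|_F\le\ell$. Also $\max_i|u_iv_i|=O_p(n^{-1}\log n)$, so $\Psi(g)$ is admissible with probability tending to one.

Generate the panel with $W_0=\Psi(g)$ and $\lambda_0=\pm\delta$. Changing the sign of $g_1$ changes the sign of $\Psi(g)$. The panel therefore has the same marginal law under the two signs. Let $\pi_\pm(\cdot\mid\mathcal D)$ be the two posteriors of $g$. Both have mean zero, because $\Psi(-g)=\Psi(g)$.

Let $P_0$ be the law of the panel at $\lambda_0=0$. Apply (A.2) with $G=B-I$ and $h=\beta GX_t$. This gives
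$$\mathrm{KL}(P_g\|P_0)=\frac{T\delta^2}2\big\{\omega^2\|\Psi(g)\|_F^2+\operatorname{tr}\Psi(g)^2+O(\delta)\big\}.$$
Here $\operatorname{tr}\Psi(g)^2\le\ell^2(u^\top v)^2$, which has mean $\ell^2/n$. So the expected divergence is at most $(1+o(1))nx^2/2$.

Now draw $\mathcal D$ from its marginal law, and then draw $(g_+,g_-)$ from an optimal coupling of $\pi_+(\cdot\mid\mathcal D)$ and $\pi_-(\cdot\mid\mathcal D)$. By (A.4) and (A.5),
$$\mathbb E\|g_+-g_-\|^2\le(2+o(1))nx^2. \tag{A.13}$$
Each of $g_+$ and $g_-$ has law $\gamma$. Given $g_\pm$, the panel follows model (1) with parameters $(\pm\delta,\Psi(g_\pm))$.

**Step 4: from mean square to spectral norm.** Let $a=u_+-u_-$ and $b=v_+-v_-$. Apply Step 1 once given $g_+$ and once given $g_-$. Since $u_\pm^\top v_\pm=o_p(1)$, we obtain
$$u_\pm^\top\widehat Hv_\pm=\pm\delta\omega^2(1+o_p(1)).$$
The difference of these two quantities is $a^\top\widehat Hv_++u_-^\top\widehat Hb$. By Step 1, it is at most $(1+o_p(1))(\|a\|+\|b\|)\,\omega\sqrt{n/T}$. Hence
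$$\|a\|+\|b\|\ge2x(1-o_p(1)).$$

There are thus numbers $\epsilon_n\to0$ and events $\mathcal G$, with $\mathbb P(\mathcal G)\to1$, on which $\|a\|+\|b\|\ge2x(1-\epsilon_n)$ and all four Gaussian $n$-vectors have squared norm at least $(1-\epsilon_n)n$. For nonzero vectors $y$ and $y'$,
$$\|y\|\|y'\|\,\big\|y/\|y\|-y'/\|y'\|\big\|^2\le\|y-y'\|^2 .$$
So (A.13) gives $\mathbb E[(\|a\|^2+\|b\|^2)\mathbb I(\mathcal G)]\le(2+o(1))x^2$. Expanding the squares,
$$\mathbb E\big[\{(\|a\|-x)^2+(\|b\|-x)^2\}\mathbb I(\mathcal G)\big]\le2x^2-4x^2+2x^2+o(x^2)=o(x^2).$$
Both $\|a\|/x$ and $\|b\|/x$ therefore tend to one in probability.

Let $\bar u=(u_++u_-)/2$ and $\bar v=(v_++v_-)/2$. Then
$$u_+v_+^\top-u_-v_-^\top=a\bar v^\top+\bar ub^\top,\qquad a\perp\bar u,\qquad b\perp\bar v .$$
The spectral norm of this matrix is at most $\max\{\|a\|,\|b\|\}$. The removed diagonals have norm $O_p(n^{-1}\log n)=o_p(w)$. Hence
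$$\|\Psi(g_+)-\Psi(g_-)\|_2\le2w \tag{A.14}$$
with probability tending to one.

**Step 5: the error.** When (A.14) holds, report $W=\{\Psi(g_+)+\Psi(g_-)\}/2$. Otherwise report the true network. Given $g_\pm$, this defines a joint law of $(E,X,\varepsilon)$ that satisfies Assumption 1 and (E3). The data under the two signs coincide whenever (A.14) holds. So $\mathrm{TV}\to0$, and (A.1) completes the proof. ∎

### A.5. Proof of Proposition 1

Draw $g$ from the standard Gaussian law $\gamma$ on $\mathbb R^n$. Let $x_i=2\Phi(g_i)-1$, where $\Phi$ is the standard normal distribution function. The $x_i$ are uniform on $[-1,1]$, and $g\mapsto x$ is 1-Lipschitz. Take
$$W_0=(2I+D_x)J,\qquad\lambda_0=\pm\delta,\qquad\iota=-2\lambda_0\beta\mu .$$
The sample variance of the $x_i$ tends to $1/3$, so $W_0$ is admissible with probability tending to one. The model becomes
$$Y_t-\beta\mu\mathbf 1=B(\lambda_0\beta\mu x+\beta\xi_t+\varepsilon_t).$$

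**Step 1: the panel alone is uninformative.** Compare the parameter pairs $(\delta,x)$ and $(-\delta,-x)$. The term $\lambda_0\beta\mu x$ is the same for both. The multipliers are $B_\pm=(I\mp2\delta J-\delta D_xJ)^{-1}$, and $B_-^{-1}B_+=I+G$, where
$$G=4\delta JB_+=4\delta\{I-\delta J(2I+D_x)\}^{-1}J .$$
For small $c$ we have $\|G\|_F\le C\delta\le1/2$ and $\|Gx\|\le C\delta\|Jx\|$. Also $\mathbb E\|Jx\|^2=\|J\|_F^2/3\le1$.

By (A.2), the expected divergence between the two panel laws is at most $CT\delta^2\le Cc^2$. Since $x$ and $-x$ have the same law, the marginal laws of $\mathcal D$ under the two signs are within $Cc$ in total variation.

**Step 2: a small error makes the network independent of the panel.** Fix either sign, and let $P_0$ be the panel law at $\lambda_0=\iota=0$. By (A.2), $\mathrm{KL}(P_g\|P_0)\le C\delta^2nT$.

Given $\mathcal D$, couple the posterior of $g$ optimally with $\gamma$. This produces a vector $g'\sim\gamma$ that is independent of $\mathcal D$. By (A.4) and (A.5), $\mathbb E\|g-g'\|^2\le C\delta^2nT$. Define $x'$ from $g'$ as above, and let $W'=(2I+D_{x'})J$. Then $\|W'-W_0\|_{\max}\le2/(n-1)$ and
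$$\mathbb E\|W'-W_0\|_2^2\le\frac{\mathbb E\|x'-x\|^2}{n-1}\le C\delta^2T\le Cc^2w^2 .$$

Report $W=W'$ if $\|W'-W_0\|_2\le w$, and report $W=W_0$ otherwise. This error is admissible, and $W=W'$ with probability at least $1-Cc^2$. The matrix $W'$ is independent of $\mathcal D$ and has the same law under both signs. Together with Step 1, this gives $\mathrm{TV}\le C(c+c^2)$. Taking $c$ small and applying (A.1) proves the proposition. ∎
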